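# Bandit Linear Control against All Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control of a known linear system with Gaussian noise, bounded controls, adversarial convex costs and bandit feedback, and we measure regret against nonlinear policies. Against any class of $N$ state-feedback policies we obtain regret $\tilde O(\sqrt{T\log N})$. The bound is polynomial in the system parameters and needs no smoothness, strong convexity or mixing assumption. Against *all* state-feedback policies, we show that on every system the minimax regret is $T^{(d+2)/(d+4)}$ up to logarithmic factors, where $d$ is the state dimension. The main tool is a structural theorem: convexity alone forces nearly optimal controllers to mix in polynomial time.

## 1 Introduction

In reinforcement learning with finitely many states and actions, a learner is expected to do about as well as the best policy there is. This remains the standard when the costs are adversarial and the learner sees only the cost that it pays [10, 19].

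Cassel and Koren [6] began the corresponding theory for linear control. Here the state $x_t\in\mathbb R^d$ responds to a control $u_t\in\mathbb R^k$ and a noise $w_t$ by
$$x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}$$
and the learner observes a single value $c_t(x_t,u_t)$ of each convex cost function. They proved regret $\tilde O(\sqrt T)$ for strongly convex and smooth costs, and $\tilde O(T^{3/4})$ for general convex costs.

These guarantees are relative to linear controllers, a benchmark motivated by its optimality for quadratic costs. For other convex costs, or with bounded controls, the optimal controller is in general nonlinear. A learner with no regret against linear controllers can then lose a constant per round to the optimal one. We determine the regret against the optimal controller.

**Contributions.** Our first result is a regret bound of $\tilde O(\sqrt{T\log N})$ against an arbitrary class of $N$ policies, for general Lipschitz convex costs. The policies may be discontinuous or slowly mixing, and they need not share a parameterization.

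Our second result is that the minimax regret against all policies is $\tilde\Theta(T^{(d+2)/(d+4)})$. The exponent does not depend on the control dimension. The lower bound holds on every system, even for stochastic costs that are smooth and strongly convex on bounded sets.

The main obstacle is that a bandit learner must keep switching between policies. When each switch has a fixed price, regret of order $T^{2/3}$ is unavoidable [9]. We show that convexity and noise together make switching free. A nearly optimal policy for a slightly regularized convex cost mixes in polynomial time. Any mixture of such policies can be turned into a single rapidly mixing policy that is at least as good for every convex cost. We combine these facts with a method for making an information-theoretic bandit algorithm move slowly.

The results concern statistical complexity. The algorithm is not computationally efficient, and we do not optimize the polynomial factors.

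**Related work.** Bandit control was introduced in [6, 12], following the full-information work [1, 8]. Later papers [22, 23, 24] obtain $\tilde O(\sqrt T)$ regret under more general disturbances. They require strongly convex and smooth costs and compete with linear policies. Plevrakis and Hazan [20] obtain this rate for a fixed convex cost, also against linear policies. For $N$ general policies, Xu [25] proves $O(\sqrt{T\log N})$ regret with full information by tracking a reference trajectory, a device that we also use. Li et al. [17] prove $\tilde O(N^{1/3}T^{2/3})$ with bandit feedback on more general, unknown systems.

Work on online Markov decision processes usually assumes that all policies mix rapidly [10, 19]. Our mixing theorem replaces this assumption. Its closest relative is the observation of Cohen et al. [8] that a linear controller with bounded steady-state covariance is strongly stable. Its proof uses coupling by a change of measure, as in [14]. Our treatment of mixtures is a decomposition argument in the spirit of [18].

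For exploration we use a theorem of Lattimore [15] on convex bandits, the information ratio [21], and exploration by optimization [11, 16]. Shrinking the comparator toward the learner's own play is an idea from [5]. Without dynamics, contextual bandits with continuous actions are studied in [2, 7], and our exponent appears in [7] for a pricing problem with scalar actions. It reflects the metric entropy of convex functions [4].

## 2 Preliminaries

### 2.1 Problem Setup

The system (1) starts at $x_1=0$ and runs for $T\ge3$ rounds. An oblivious adversary fixes $c_1,\dots,c_T$. In round $t$ the learner picks $u_t\in U$ and then observes $x_{t+1}$ and $c_t(x_t,u_t)$. We write $z=(x,u)$, $y(z)=Ax+Bu$ and $\langle f,\mu\rangle=\int f\,d\mu$.

**Assumptions.** The matrices $A,B,\Sigma$ are known, and for some $\gamma,\sigma\in(0,1]$:

1. (System) $\|A\|\le1-\gamma$, $\|B\|\le1$, and $U$ is the unit ball of $\mathbb R^k$.
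2. (Noise) The $w_t$ are independent $N(0,\Sigma)$ vectors, with $\sigma^2I\preceq\Sigma\preceq I$.
3. (Costs) Each $c_t$ lies in the class $\mathcal C$ of convex 1-Lipschitz functions on $\mathbb R^d\times U$ with $|c(0)|\le1$.

Assumption 1 covers any system with a known strongly stable controller $K_0$. One lets $u$ be a bounded correction to $-K_0x$, changes coordinates and rescales.

Throughout, $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in $d,k,1/\gamma,1/\sigma,\log T$. For a large absolute constant $C_0$, put
$$\zeta=\Big(\frac{Tdk}{\gamma\sigma}\Big)^{-C_0d},\qquad R=\frac{2+\sqrt d+\sqrt{2\log(1/\zeta)}}{\gamma},\qquad D=\frac3\gamma .$$
In particular $R\sqrt\zeta\le T^{-4}$. Let $[c]$ denote $c$ clipped to $[-2R,2R]$. For $c\in\mathcal C$ we have $[c]=c$ wherever $\|x\|\le R$.

### 2.2 Steady States

A *policy* is a measurable, possibly randomized, map from states to $U$.

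**Definition 1.** A law $\mu$ on $\mathbb R^d\times U$ with state marginal $\mu_x$ is a *steady state* if $y(z)+w\sim\mu_x$ when $z\sim\mu$ and $w$ is an independent noise. Its policy is the conditional law $\mu(\cdot\mid x)$.

Every policy $\pi$ has a unique steady state $\mu_\pi$. The regret against a class $\Pi$ is
$$\mathcal R_T(\Pi)=\mathbb E\sum_{t=1}^Tc_t(z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\langle c_t,\mu_\pi\rangle .$$
Starting the comparator at $0$ instead of in its steady state changes the regret by at most a constant. This constant depends only on $d,\gamma,\sigma$, though possibly not polynomially. These two facts and the next three lemmas are proved in Appendix A.

**Lemma 2.**

(i) *Under any algorithm, and in any steady state, $\mathbb P(\|x\|>R-1)\le\zeta$ and $\mathbb E\|x\|^2\le(1+\sqrt d)^2/\gamma^2$.*

(ii) *Shifting $n$ successive noises by predictable vectors of norm at most $s$ changes the law of a process by at most $s\sqrt n/(2\sigma)$ in total variation (TV).*

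(iii) *If $\|v\|\le\sigma/(8\log^2(1/\zeta))$ and $0\le F\le1$, then $\mathbb EF(w+v)\le3\,\mathbb EF(w)+\zeta$.*

By (i), the event $\|x\|>R$ contributes $O(R\sqrt\zeta)$ to any expected cost. Mixtures of steady states are steady states. Linear dynamics provide a second way to combine them.

**Lemma 3.** *Any two steady states $\mu,\mu'$ have a coupling $(z,z')$ with $\|y(z)-y(z')\|\le D$ almost surely, such that the law $\mu^\lambda$ of $z^\lambda=(1-\lambda)z+\lambda z'$ is a steady state for every $\lambda\in[0,1]$.*

### 2.3 Value Functions

**Lemma 4.** *Let $f(z)=c(z)+\alpha\|u\|^2$ with $c\in\mathcal C$ and $\alpha\in[0,1/2]$. There are a number $f_\star$ and a convex $(1/\gamma)$-Lipschitz function $V$ such that the advantage*
$$\Delta(z)=f(z)+\mathbb EV(y(z)+w)-V(x)-f_\star$$
*satisfies $\min_{u\in U}\Delta(x,u)=0$ for all $x$.*

The function $\Delta(x,\cdot)$ is convex and $(3/\gamma)$-Lipschitz, so $0\le\Delta\le2R$. Every steady state satisfies
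$$\langle f,\mu\rangle=f_\star+\langle\Delta,\mu\rangle. \tag{2}$$

## 3 Algorithm and Main Results

**Theorem 5.** *For every class $\Pi$ of $N\ge2$ policies there is an algorithm with*
$$\mathcal R_T(\Pi)\le\mathrm{poly}\cdot\sqrt{T\log N}.$$

**Theorem 6.** *Let $\Pi_{\rm all}$ be the class of all policies, and let $d,k\ge1$.*

(i) *There is an algorithm with $\mathcal R_T(\Pi_{\rm all})\le\mathrm{poly}\cdot T^{(d+2)/(d+4)}$.*

(ii) *For every $(A,B,\Sigma)$ there is $\kappa>0$ such that, for all large $T$, every algorithm has $\mathcal R_T(\Pi_{\rm all})\ge\kappa\,T^{(d+2)/(d+4)}$ on some cost sequence.*

Both upper bounds are attained by Algorithm 1, which has three parts.

1. A *base algorithm* (Section 5) maintains a slowly changing distribution $P$ over steady states.
2. The *blend* $\nu[P]$ (Section 4) is a single rapidly mixing steady state that is at least as good as $P$. A sample from it carries a hidden *label*, which is either an element of the support of $P$ or the symbol $\bot$.
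3. The *randomized schedule* of Cassel and Koren [6] spaces out the observations. Each observation is used only after a further $\tau$ rounds, when the state has forgotten it.

> **Algorithm 1: Control by blending**
>
> **Input:** base algorithm, mixing time $\tau$ from Lemma 8.
>
> **Initialize:** get $P$ from the base algorithm, set $\nu=\nu[P]$, and draw a virtual state $\tilde x_1\sim\nu_x$.
>
> For $t=1,\dots,T$:
>
> 1. If an observation is due, pass it to the base algorithm and receive $P'$. Redraw $\tilde x_t$ through a maximal coupling of $\nu_x$ and $\nu[P']_x$. Set $P=P'$ and $\nu=\nu[P]$.
> 2. Play $u_t\sim\nu(\cdot\mid\tilde x_t)$ and put $\tilde z_t=(\tilde x_t,u_t)$.
> 3. Recover $w_t$ from $x_{t+1}$ and set $\tilde x_{t+1}=y(\tilde z_t)+w_t$.
> 4. Draw $b_t\sim\mathrm{Bernoulli}(1/(2\tau))$. Call $t$ a *sample time* if $t\ge2\tau$, $b_t=1$ and $b_{t-1}=\dots=b_{t-2\tau+1}=0$.
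> 5. At a sample time, draw a label from its conditional law given $\tilde z_t$, and draw $Y\sim\mathrm{Bernoulli}\big(\frac12+\frac{[c_t](z_t)}{8R}\big)$. Unless the label is $\bot$, the observation $(\text{label},\tilde z_t,Y)$ is due in round $t+\tau$.

## 4 Mixing from Convexity

### 4.1 Nearly Optimal Policies

A general policy may take exponentially long to mix, for example by holding the state in one of two distant wells. Nearly optimal policies for convex costs cannot do this, even when the strong convexity is only $1/T$.

**Theorem 7.** *There are $m,C_1\le\mathrm{poly}$ with the following property. Let $\Delta$ be as in Lemma 4, with $\alpha\in[1/T,1/2]$. Let $\pi$ be a policy with $\mathbb E_{u\sim\pi(x)}\Delta(x,u)\le\alpha/C_1$ for every $x$. Then the $m$-step state laws of $\pi$ from any two states of norm at most $R$ are within $1/2$ in TV.*

Call a steady state *mixing* if it is the steady state of a policy that satisfies this conclusion.

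### 4.2 Blending

Fix a coupling from Lemma 3 for every ordered pair of steady states. Let $P$ be a finitely supported distribution over indices $i$, each carrying a mixing steady state $\mu_i$. Write $\mu_{ii'}^\lambda$ for the interpolation of $\mu_i$ and $\mu_{i'}$. With $n=\lceil D/\sigma\rceil$, the blend of $P$ is
$$\nu[P]=\frac12\sum_iP_i\,\mu_i+\frac1{2(n+1)}\sum_{i,i'}\sum_{l=0}^nP_iP_{i'}\,\mu_{ii'}^{l/n}. \tag{3}$$
A sample from the first sum has label $i$. A sample from the second has label $\bot$.

**Lemma 8.** *The blend is a steady state, and:*

(i) *$\langle c,\nu[P]\rangle\le\sum_iP_i\langle c,\mu_i\rangle$ for every $c\in\mathcal C$.*

(ii) *$\mathrm{TV}(\nu[P],\nu[P'])\le\|P-P'\|_1$.*

(iii) *There is $\tau\le\mathrm{poly}$, independent of $P$, such that if the policy of $\nu[P]$ is run from $z_0\sim\nu[P]$, then the law of $(z_0,x_\tau)$ is within $T^{-4}$ in TV of the product of its marginals.*

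We enlarge $\tau$ if necessary so that $2RT(1-\gamma)^\tau\le T^{-4}$.

### 4.3 Proof Ideas

We measure the distance between two states by the Jensen gap of the value function,
$$J_\lambda(x,x')=(1-\lambda)V(x)+\lambda V(x')-V((1-\lambda)x+\lambda x')\ge0 .$$
Let $x_+,x'_+$ be the successors of $z,z'$ under a common noise. Expanding the definition of $\Delta$ and using the convexity of $c$ gives
$$\Delta(z^\lambda)+\alpha\lambda(1-\lambda)\|u-u'\|^2+\mathbb EJ_\lambda(x_+,x'_+)\le J_\lambda(x,x')+(1-\lambda)\Delta(z)+\lambda\Delta(z'). \tag{4}$$
Thus interpolations of two nearly optimal trajectories are nearly optimal in most rounds. We slide slowly from one trajectory to the other and hide the motion in the noise. By (4) again, the policy itself follows the sliding trajectory closely. This halves the Jensen gap, and logarithmically many halvings prove Theorem 7.

For Lemma 8, the interpolations in (3) form overlapping bridges between the $\mu_i$, and by convexity they add no cost. The full proofs are in Appendix B.

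## 5 Bandit Optimization over Steady States

### 5.1 Setup

Fix a class $\Pi$ of $N$ policies. A *decision* is a pair $(\mu,r)$. Here $\mu$ is a mixing steady state, and $r$ maps an outcome $(z,Y)$ to positive multipliers $(r(\pi))_{\pi\in\Pi}$.

The base algorithm plays a game with no state, against fixed costs $c_0,\dots,c_{S-1}\in\mathcal C$ with $S\le T$. In round $s$ it picks a finitely supported distribution $P_s$ over decisions. It then observes $(\mu,r)\sim P_s$, a point $z\sim\mu$, and a bit $Y$ with conditional mean $\frac12+[c_s](z)/(8R)\in[\frac14,\frac34]$.

Write $\ell_c(\mu)$ and $\ell_c(P)$ for the mean of $Y$ under the cost $c$. For every steady state,
$$8R\big(\ell_c(\mu)-\tfrac12\big)=\langle[c],\mu\rangle=\langle c,\mu\rangle+O(R\sqrt\zeta). \tag{5}$$

### 5.2 Exploration

We use the following result, specialized to the unit ball.

**Lemma 9** (Lattimore [15, Theorem 3]). *Let $\mathcal F_n$ be the set of $n$-Lipschitz, $\frac1{4(n+1)}$-strongly convex functions $U\to[0,1]$. For every $\bar h\in\mathcal F_n$ and every finitely supported random $h\in\mathcal F_n$, there is a law $q$ on $U$ with*
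$$\langle\bar h,q\rangle-\mathbb E\min_Uh\le\frac1n+\sqrt{\beta\,\mathbb E\langle(\bar h-h)^2,q\rangle},\qquad\beta=O(k^4\log(nk)).$$

This lemma explores the controls at one state. The next lemma shows that it is enough to do so at the states that the learner visits anyway.

**Lemma 10.** *There is $C_2\in[2,\mathrm{poly}]$ with the following property. For every $\alpha\in[1/T,1/2]$ and every finitely supported prior on pairs $(c,\pi)\in\mathcal C\times\Pi$, some mixing steady state $\mu$ satisfies*
$$\mathbb E[\ell_c(\mu)-\ell_c(\mu_\pi)]\le C_2(\alpha+\mathcal I/\alpha),$$
*where $\mathcal I$ is the mutual information between $\pi$ and the outcome $(z,Y)$ of playing $\mu$.*

*Proof.* Let $\bar c=\mathbb Ec$, $c_\pi=\mathbb E[c\mid\pi]$, $g_\pi=\bar c-c_\pi$ and $a=\alpha/(2C_1)$. Let $\Delta$ be the advantage of $\bar c+\alpha\|u\|^2$, and put
$$\Gamma_\pi(x)=\max_{u\in U}\,(g_\pi-\Delta)_+(x,u),\qquad\Gamma=\mathbb E\,\Gamma_\pi .$$

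*One state.* Fix $x$ with $\|x\|\le R$. The functions $\bar h=\Delta(x,\cdot)$ and $h_\pi=(\Delta-g_\pi)(x,\cdot)$ are $2\alpha$-strongly convex and $(3/\gamma)$-Lipschitz, with values in $[-4R,6R]$. Replace $h_\pi$ by $\bar h$ whenever $\min h_\pi>0$, so that its minimum is always $-\Gamma_\pi(x)$. Rescale to $[0,1]$ and apply Lemma 9 with $n=\lceil10R/a\rceil$. We obtain $q$ with
$$b+\Gamma(x)\le a+\sqrt{\beta I_x(q)},\qquad b=\langle\bar h,q\rangle,\quad I_x(q)=\mathbb E\langle g_\pi(x,\cdot)^2,q\rangle .$$
If $b\le a$, let $q_x=q$. Then $\Gamma(x)\le2a+\beta I_x(q_x)/a$.

If $b>a$, let $q_x$ play $q$ with probability $a/b$ and the minimizer of $\bar h$ otherwise. Its expected advantage is $a$, and
$$\beta I_x(q_x)/a\ge(b+\Gamma(x)-a)^2/b\ge4(\Gamma(x)-a).$$
In both cases, with room to spare,
$$\langle\Delta(x,\cdot),q_x\rangle\le2a,\qquad\Gamma(x)\le3a+\beta I_x(q_x)/a. \tag{6}$$
For a fixed law on $U$, all terms in (6) are continuous in $x$. Hence $q_x$ can be chosen piecewise constant, and so measurable, in $x$. For $\|x\|>R$, play the minimizer of $\Delta(x,\cdot)$. By Theorem 7, the steady state $\mu$ of this policy is mixing.

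*All states.* Fix $\pi$, and put $f_\pi=c_\pi+\alpha\|u\|^2$ and $\lambda=\sigma/(8D\log^2(1/\zeta))$. Let $\mu^\lambda$ interpolate from $\mu$ to $\mu_\pi$, and let $1_R$ be the indicator of $\|x\|\le R$. By convexity and (2),
$$\begin{aligned}\lambda\langle f_\pi,\mu-\mu_\pi\rangle&\le\langle f_\pi,\mu-\mu^\lambda\rangle=\langle\Delta-g_\pi,\mu\rangle+\langle g_\pi-\Delta,\mu^\lambda\rangle\\&\le2a+\langle|g_\pi|1_R,\mu\rangle+\langle\Gamma_\pi1_R,\mu^\lambda\rangle+O(R\sqrt\zeta).\end{aligned}$$
The states under $\mu$ and $\mu^\lambda$ are distributed as $y(z)+w$ and $y(z^\lambda)+w$, where $\|y(z^\lambda)-y(z)\|\le\lambda D$. So Lemma 2(iii) gives
$$\langle\Gamma_\pi1_R,\mu^\lambda\rangle\le3\langle\Gamma_\pi1_R,\mu\rangle+4R\zeta .$$
Put $I=\mathbb E\langle g_\pi^21_R,\mu\rangle$. Averaging over $\pi$, and using (6) and $|g|\le a+g^2/a$, we get
$$\mathbb E\langle c_\pi,\mu-\mu_\pi\rangle\le\alpha+\lambda^{-1}\big(12a+(3\beta+1)I/a+O(R\sqrt\zeta)\big).$$
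Pinsker's inequality gives $\mathcal I\ge2I/(8R)^2$, and (5) completes the proof. ∎

Minimax duality turns this into a guarantee for one round.

**Lemma 11.** *There is $C\in[8,\mathrm{poly}]$ with the following property. For every probability vector $p$ on $\Pi$ and every $\theta\in[1/T,1/C]$, there is a finitely supported distribution $P=P(p,\theta)$ over decisions such that, under every $c\in\mathcal C$:*

(a) *$\mathbb E\log r(\pi)\ge-\theta\,\ell_c(\mu_\pi)$ for all $\pi$ in the support of $p$;*

(b) *$\mathbb E\sum_\pi p(\pi)r(\pi)\le1-\theta\,\ell_c(P)+C\theta^2$;*

(c) *$\mathbb E\sum_\pi p(\pi)(\sqrt{r(\pi)}-1)^2\le2C\theta^2$.*

### 5.3 The Base Algorithm

Multiplying weights by $r$ in each round would already give $\sqrt T$ regret. However, $P(p,\theta)$ may jump when $p$ moves slightly, and Algorithm 1 pays for every change in $P$. We therefore split the weights into pieces of geometrically decreasing mass and recompute heavy pieces rarely, as in the logarithmic method for data structures [3].

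Let $\eta=\sqrt{(\log N)/T}$. We may assume $\eta\le1/(2C)$, since otherwise every algorithm satisfies Theorem 5. Let $L\ge0$ be the largest integer with $2^{L+1}\eta\le1/C$. Write $|\rho|$ for the total mass of a nonnegative vector $\rho$.

> **Algorithm 2: Base algorithm**
>
> **Initialize:** $W_0$ uniform on $\Pi$.
>
> For $s=0,1,\dots$:
>
> 1. For $j=0,\dots,L$, let $s_j$ be the largest multiple of $2^{L-j}$ that is at most $s$. Put $F_{-1}=0$, $F_j=(1-2^{-j-1})W_{s_j}$ for $0\le j<L$, and $F_L=W_s$.
> 2. Form the pieces $\rho_j=(F_j-F_{j-1})_+$. Put $M=\sum_j|\rho_j|$ and $a_j(\pi)=\rho_j(\pi)/\sum_i\rho_i(\pi)$.
> 3. Play $P_s=\sum_j\frac{|\rho_j|}M\,P\big(\rho_j/|\rho_j|,\ \eta/|\rho_j|\big)$, with each decision tagged by its level $j$.
> 4. Given the observed level $j$ and multipliers $r$, set $\widetilde W(\pi)=W_s(\pi)\big(1+a_j(\pi)(r(\pi)-1)\big)$ and $W_{s+1}=\widetilde W/|\widetilde W|$.

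Since $2^{-j-1}\le|\rho_j|\le1$, the rates $\eta/|\rho_j|$ lie in the range of Lemma 11.

**Theorem 12.** *There is $\mathcal B\le\mathrm{poly}\cdot\sqrt{T\log N}$ such that Algorithm 2 satisfies, for every $\pi\in\Pi$,*
$$\mathbb E\sum_{s<S}\big(\ell_{c_s}(P_s)-\ell_{c_s}(\mu_\pi)\big)\le\mathcal B,\qquad\mathbb E\sum_{s<S}\|P_{s+1}-P_s\|_1\le\mathcal B .$$

Lemma 11 and Theorem 12 are proved in Appendix C.

## 6 Analysis

*Proof of Theorem 5.* Run Algorithm 1 on top of Algorithm 2. Let $P^t$ be the distribution in force when $u_t$ is drawn. Call $t+\tau$ a *checkpoint* if $t$ is a sample time. We compare the actual process with two others.

- In the *intermediate* process, $Y$ is generated from $[c_t](\tilde z_t)$ instead of $[c_t](z_t)$.
- In the *ideal* process, in addition, the virtual state is replaced by an independent draw from $\nu_x$ at each checkpoint, before any update.

*The ideal process.* Condition on the bits $b$ and on the samples whose checkpoints have passed by round $t$. Then $\tilde z_t\sim\nu[P^t]$. Hence the events that the successive labels differ from $\bot$ are independent fair coins. Given these coins and the bits $b$, the base algorithm plays the game of Section 5.1 against a fixed subsequence of the costs. So Theorem 12 applies.

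Let $\chi_t$ indicate a sample time with a label other than $\bot$. For $t\ge2\tau$, its mean is a constant $q\ge1/(11\tau)$. It is independent of $P^{t-\tau}$, which depends only on rounds up to $t-2\tau$. Moreover, $\chi_t=1$ implies $P^t=P^{t-\tau}$. Therefore
$$\mathbb E\sum_{t\ge2\tau}\big(\ell_{c_t}(P^{t-\tau})-\ell_{c_t}(\mu_\pi)\big)=\frac1q\,\mathbb E\sum_t\chi_t\big(\ell_{c_t}(P^t)-\ell_{c_t}(\mu_\pi)\big)\le11\tau\mathcal B .$$
Replacing $P^{t-\tau}$ by $P^t$ costs at most $\tau\mathcal B$, and the first rounds cost at most $2\tau$. By (5) and Lemma 8(i),
$$\mathbb E\sum_t[c_t](\tilde z_t)-\sum_t\langle c_t,\mu_\pi\rangle\le8R(12\tau\mathcal B+2\tau)+O(1). \tag{7}$$
By Lemma 8(ii), the expected number of updates that move the virtual state is at most $\mathcal B$.

Let $G$ be the event that $\tilde x_1$, and the virtual states just before and after step 1 at every checkpoint, all have norm at most $R$. It fails with probability $O(T\zeta)$.

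*Transfer to the actual process.* Let the *record* consist of the bits $b$, the samples, and the states named in $G$. The intermediate and ideal records differ only in the transition from a sample to the state at its checkpoint. Under the ideal law, each such transition has expected TV error at most $T^{-4}$, by Lemma 8(iii). So the two records are within $T^{-3}$ in TV. The same holds for each single $\tilde z_t$, because both processes generate it by the same kernel from the record up to the last checkpoint.

The error $x_t-\tilde x_t$ is multiplied by $A$ in each round. It also jumps at time 1 and at each update that moves the virtual state. On $G$, each jump has size at most $2R$. No jump occurs fewer than $\tau$ rounds before a sample time, so at sample times the error is at most $2RT(1-\gamma)^\tau\le T^{-4}$. Hence the actual and intermediate processes can be coupled to agree except with probability $O(T^{-3})$.

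It follows that (7) and the bound on the number of moves hold for the actual process, up to an additive $\mathrm{poly}$. Finally, on $G$,
$$\sum_t\big|[c_t](z_t)-[c_t](\tilde z_t)\big|\le\sum_t\|x_t-\tilde x_t\|\le\frac{2R}\gamma\,(1+\text{number of moves}).$$
The complement of $G$ contributes $O(R/T^2)$, and removing the clipping costs $O(TR\sqrt\zeta)$. ∎

*Proof of Theorem 6(i).* Let $h=((5R)^d/T)^{1/(d+4)}$. We will bound the regret by $\mathrm{poly}\cdot Th^2$. This suffices, since $Th^2\le25R^2T^{(d+2)/(d+4)}$. The bound is trivial if $h>R$, so assume $h\le R$.

For $\|x\|\le R$, let $\hat x$ round each coordinate of $x$ to a neighboring multiple of $h$, independently and without bias. At most $(5R/h)^d$ grid points occur. For each map $\hat u$ from these points to a fixed $(1/T)$-net of $U$, define a policy by $\pi(x)=\mathbb E\,\hat u(\hat x)$ for $\|x\|\le R$, and $\pi(x)=0$ elsewhere. These policies form a class $\Pi$ with
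$$\log|\Pi|\le k\log(3T)\,(5R/h)^d=k\log(3T)\,Th^4 .$$
By Theorem 5, $\mathcal R_T(\Pi)\le\mathrm{poly}\cdot Th^2$.

It remains to show that $\Pi$ contains a nearly optimal policy. Apply Lemma 4 to the average cost $f=\frac1T\sum_tc_t$. By (2), no policy has average cost below $f_\star$. At each grid point, choose $\hat u$ within $1/T$ of a minimizer of $\Delta$. The function $\Delta(x,u)+V(x)$ is jointly convex, so for $\|x\|\le R$,
$$\Delta(x,\pi(x))\le\mathbb EV(\hat x)-V(x)+\frac3{\gamma T}\le\mathbb EV(x+h\xi)-V(x)+\frac3{\gamma T},$$
where $\xi$ is uniform on $\{\pm1\}^d$. The second inequality is Jensen's: $\hat x-x$ has independent centered coordinates in $[-h,h]$, so it is a conditional mean of $h\xi$.

The right side is nonnegative for all $x$. In steady state $x$ is distributed as $y(z)+w$. By Lemma 2(ii), the gradient of $y\mapsto\mathbb EV(y+w)$ is $1/(\gamma\sigma)$-Lipschitz. Therefore
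$$\langle\Delta,\mu_\pi\rangle\le\frac{dh^2}{2\gamma\sigma}+\frac3{\gamma T}+2R\zeta .$$
By (2), $\mathcal R_T(\Pi_{\rm all})\le\mathcal R_T(\Pi)+\mathrm{poly}\cdot Th^2$. ∎

The lower bound is proved in Appendix D.

## 7 Extension to Bounded Noise

The noise in [6] is bounded. Our upper bounds also hold for bounded noise with a smooth density, although a policy may then have several steady states and never mix.

**Theorem 13.** *Replace Assumption 2 by the following. The $w_t$ are i.i.d. with a known $C^1$ density $\varphi$ supported in the unit ball, and for every unit vector $v$,*
$$\mathbb E\exp\sqrt{\sigma|\partial_v\log\varphi(w)|}\le3 .$$
*Then Theorem 5 holds against any $N$ steady states, and Theorem 6(i) holds against all steady states.*

An example is $\varphi(w)\propto\exp(-1/(1-\|w\|^2))$, with $\sigma$ small enough. The proof is in Appendix E.

## A Proofs of the Preliminaries

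**Existence of steady states.** Under every policy,
$$\mathbb E[\|x_{t+1}\|\mid x_t]\le(1-\gamma)\|x_t\|+1+\sqrt d .$$
Also, the transition laws from any ball have a common nonzero minorant that does not depend on the policy. Harris' theorem [13] states that such drift and minorization conditions give a unique invariant law, with geometric convergence uniformly over test functions bounded by $1+\|x\|$. Its constants depend only on the constants in the two conditions. Summing the geometric series bounds the effect of the comparator's initial state.

*Proof of Lemma 2.* (i) The state $x_t$ is the sum of $A^{t-1}x_1$, a vector of norm at most $1/\gamma$, and a centered Gaussian with covariance at most $I/\gamma$. Apply Gaussian concentration. For a steady state, let $t\to\infty$.

(ii) By the chain rule, the relative entropy is at most $ns^2/(2\sigma^2)$. Apply Pinsker's inequality.

(iii) Let $t=\|\Sigma^{-1/2}v\|\le1$. Under the shifted law, the log-likelihood ratio is $N(t^2/2,t^2)$. It exceeds 1 with probability at most $\exp(-1/(8t^2))\le\zeta$. ∎

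*Proof of Lemma 3.* Run the two policies from their steady states with common noise, and average the laws of $(z_t,z'_t)$ over $t\le n$. These averages have marginals $\mu$ and $\mu'$, so a subsequence converges weakly. Under the limit, $(y(z)+w,\,y(z')+w)$ has the law of $(x,x')$. By linearity, each $\mu^\lambda$ is a steady state. The distance bound follows from
$$\|y(z_t)-y(z'_t)\|\le(1-\gamma)^t\|x_1-x'_1\|+2/\gamma .\qquad∎$$

*Proof of Lemma 4.* The convex $(1/\gamma)$-Lipschitz functions with $V(0)=0$ form a compact convex set under locally uniform convergence. The operator
$$(\mathcal TV)(x)=\min_{u\in U}\{f(z)+\mathbb EV(y(z)+w)\}$$
is continuous and preserves convexity. Its output has Lipschitz constant at most $1+(1-\gamma)/\gamma=1/\gamma$. By the Schauder–Tychonoff theorem, $V\mapsto\mathcal TV-(\mathcal TV)(0)$ has a fixed point. Put $f_\star=(\mathcal TV)(0)$. If $f$ is even, the same argument applied to even functions gives an even $V$. ∎

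## B Mixing Proofs

### B.1 Proof of Theorem 7

Let $\mathsf K$ be the state transition kernel of $\pi$, and write $J=J_{1/2}$. We use three facts.

- $J_\lambda\le2J$, because $J_\lambda$ is concave and nonnegative in $\lambda$.
- $J(x,x')\le\|x-x'\|/(2\gamma)$.
- Two trajectories with common noise that are within distance $D$ remain within distance $D$.

Define
$$\Phi(t,b)=\sup\big\{\mathrm{TV}(\mathsf K^t(x,\cdot),\mathsf K^t(x',\cdot)):\ \|x-x'\|\le D,\ J(x,x')\le b\big\}.$$
This is nonincreasing in $t$. Set
$$n_0=\Big\lceil\log_2\frac{64DT}{\gamma^2\sigma^2}\Big\rceil,\qquad\varepsilon=\frac1{16n_0},\qquad n=\Big\lceil\frac{D^2}{\sigma^2\varepsilon^2}\Big\rceil,$$
$$n_1=n+\frac{3n}{\varepsilon^2},\qquad n_2=\Big\lceil\frac{\log(4D/\sigma)}\gamma\Big\rceil,\qquad C_1=\frac{128(n_1+n_2)}{\gamma\sigma^2}.$$
Put $a=\alpha/C_1$ and $b_\star=(n_1+n_2)a=\alpha\gamma\sigma^2/128$.

**Step 1: halving the gap.** We claim that for $b\ge b_\star$,
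$$\Phi(t+n_1,b)\le\Phi(t,b/2)+4\varepsilon. \tag{8}$$
Take $x_0=x$ and $x'_0=x'$ with $\|x-x'\|\le D$ and $J(x,x')\le b$. Run $\pi$ from both with common noise. Summing (4) gives, for every $\lambda$,
$$\sum_{s<n_1}\mathbb E\Delta(z_s^\lambda)\le2b+n_1a\le3b .$$
Sum this over $\lambda=i/n$ for $0\le i<n$. Averaging over $s\in\{0,\dots,n_1-n\}$, we find $s$ with
$$\sum_{i<n}\mathbb E\Delta(\hat z_i)\le\frac{3bn}{n_1-n}=\varepsilon^2b,\qquad\text{where }\hat z_i=z_{s+i}^{i/n}. \tag{9}$$
The sliding trajectory $\hat z$ starts at $\hat x_0=x_s$ and ends at $\hat x_n=x'_{s+n}$. It obeys $\hat x_{i+1}=y(\hat z_i)+\hat w_i$, where
$$\hat w_i=w_{s+i}+\tfrac1n\big(y(z'_{s+i})-y(z_{s+i})\big).$$
Run a third trajectory $z''$ by $\pi$, starting from $x''_0=x_s$ and driven by $\hat w$.

Let $\mathbb P$ be the law of this construction. Let $\hat{\mathbb P}$ be its law when each $\hat w_i$, rather than $w_{s+i}$, is a fresh noise. By Lemma 2(ii),
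$$\mathrm{TV}(\mathbb P,\hat{\mathbb P})\le\frac D{2\sigma\sqrt n}\le\frac\varepsilon2 .$$
Under $\mathbb P$ we have $\hat x_n\sim\mathsf K^{s+n}(x',\cdot)$. Under $\hat{\mathbb P}$ we have $x''_n\sim\mathsf K^{s+n}(x,\cdot)$.

Under $\hat{\mathbb P}$, the trajectories $\hat z$ and $z''$ start together and share their noise. So they stay within distance $D$, and (4) applies to them. Let $G_i$ be the event $\sum_{l<i}\Delta(\hat z_l)\le\varepsilon b$. The event $G_{i+1}\subseteq G_i$ is determined before $\hat w_i$ is drawn. Hence (4) gives
$$\hat{\mathbb E}[J(\hat x_{i+1},x''_{i+1})1_{G_{i+1}}]\le\hat{\mathbb E}[J(\hat x_i,x''_i)1_{G_i}]+\tfrac12\hat{\mathbb E}[\Delta(\hat z_i)1_{G_{i+1}}]+\tfrac a2 .$$
Summing over $i$,
$$\hat{\mathbb E}[J(\hat x_n,x''_n)1_{G_n}]\le(\varepsilon b+na)/2\le\varepsilon b .$$
By (9) and Markov's inequality, $\mathbb P(G_n^c)\le\varepsilon$, so $\hat{\mathbb P}(G_n^c)\le3\varepsilon/2$. Therefore
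$$\hat{\mathbb P}\big(J(\hat x_n,x''_n)>b/2\big)\le7\varepsilon/2 .$$
Run $t$ further steps from $\hat x_n$ and $x''_n$, and add $\mathrm{TV}(\mathbb P,\hat{\mathbb P})$. Since $s+n\le n_1$, this proves (8).

**Step 2: small gaps.** Suppose that $\|x-x'\|\le D$ and $J(x,x')\le b_\star$. Run $\pi$ from both states with common noise. By (4),
$$\frac\alpha4\sum_{s<n_2}\mathbb E\|u_s-u'_s\|^2\le b_\star+n_2a\le2b_\star .$$
Unrolling the dynamics and applying Cauchy–Schwarz,
$$\mathbb E\|y(z_{n_2-1})-y(z'_{n_2-1})\|\le(1-\gamma)^{n_2}D+\sqrt{\frac{8b_\star}{\alpha\gamma}}\le\frac\sigma2 .$$
Lemma 2(ii), applied to the last noise, gives $\Phi(n_2,b_\star)\le1/4$.

**Step 3: conclusion.** At most $n_0$ halvings take $D/(2\gamma)$ down to $b_\star$ or less. Thus
$$\Phi(n_0n_1+n_2,\ D/(2\gamma))\le4n_0\varepsilon+\tfrac14=\tfrac12 .$$
Two states of norm at most $R$ come within distance $D$ after $n_3=\lceil\gamma^{-1}\log(2R)\rceil$ steps of common noise. Take $m=n_0n_1+n_2+n_3$. ∎

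### B.2 Proof of Lemma 8

The blend is a mixture of steady states, so it is one. Part (i) follows from $\langle c,\mu_{ii'}^\lambda\rangle\le(1-\lambda)\langle c,\mu_i\rangle+\lambda\langle c,\mu_{i'}\rangle$. Part (ii) follows from $\mathrm{TV}(P\otimes P,P'\otimes P')\le\|P-P'\|_1$.

For (iii) we use an elementary inequality. If the laws of $X$ and $X'$ are within $1/2$ in TV, then for every function $F$ and all reals $a,a'$,
$$(a-a')^2\le4\,\mathbb E(F(X)-a)^2+4\,\mathbb E(F(X')-a')^2. \tag{10}$$
To see this, integrate $(a-a')^2\le2(F-a)^2+2(F-a')^2$ over the common part of the two laws.

Let $\nu=\nu[P]$, and let $\mathsf K$ be the transition operator of its policy. Variances are under $\nu_x$ unless indicated. Fix $F$ with $|F|\le1$, and put $F_t=\mathsf K^{m-t}F$ for $-1\le t\le m$. For a steady state $\mu$, define
$$\mathcal E(\mu)=\sum_{t=-1}^{m-1}\mathbb E_{z\sim\mu,\,w}\big(F_{t+1}(y(z)+w)-F_t(x)\big)^2 .$$
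This is linear in $\mu$. For $\mu=\nu$ it telescopes to
$$\delta:=\mathcal E(\nu)=\operatorname{Var}F-\operatorname{Var}\mathsf K^{m+1}F .$$
Draw $i,i'$ independently from $P$. By (3),
$$\mathbb E\,\mathcal E(\mu_i)\le2\delta,\qquad\mathbb E\sum_{l=0}^n\mathcal E(\mu_{ii'}^{l/n})\le2(n+1)\delta .$$

*Within a component.* Along the stationary chain of $\mu_i$, Cauchy–Schwarz gives $\mathbb E(F_m(x_m)-F_0(x_0))^2\le m\mathcal E(\mu_i)$. Draw two independent starting states $x,x'$ from $\mu_i$. Except with probability $2\zeta$, both have norm at most $R$. Since $\mu_i$ is mixing, (10) then applies to $F_m$ and their $m$-step laws, with $a=F_0(x)$ and $a'=F_0(x')$. This gives
$$\operatorname{Var}_{\mu_i}F_0\le4m\mathcal E(\mu_i)+4\zeta .$$

*Between components.* Let $h(y)$ and $v(y)$ be the mean and variance of $F_0(y+w)$. The term $t=-1$ of $\mathcal E$ shows that $\mathbb E_{z\sim\mu}v(y(z))\le\mathcal E(\mu)$.

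Draw $(z,z')$ from the coupling of $\mu_i$ and $\mu_{i'}$, and put $y_l=y(z^{l/n})$. Consecutive $y_l$ are within distance $\sigma$. So Lemma 2(ii) and (10) give
$$(h(y_{l+1})-h(y_l))^2\le4v(y_l)+4v(y_{l+1}).$$
Hence, for every $l$,
$$\mathbb E(h(y_l)-h(y_0))^2\le8n\,\mathbb E\sum_{l'=0}^nv(y_{l'})\le32n^2\delta .$$
Let $a_i=\langle F_0,\mu_i\rangle$ and $\bar a=\mathbb Ea_i$. Given $i$ and $i'$, the means of $h(y_0)$ and $h(y_n)$ are $a_i$ and $a_{i'}$. So
$$\mathbb E(h(y_0)-a_i)^2\le8m\delta+4\zeta,\qquad\mathbb E(a_i-\bar a)^2\le\mathbb E(a_i-a_{i'})^2\le32n^2\delta .$$

*Contraction.* Under $\nu$, the state is distributed as $y_l+w$ for an independent random index $l$. With $\Lambda=200(n^2+m)$, the three bounds give
$$\operatorname{Var}\mathsf K^{m+1}F\le\operatorname{Var}F_0\le\delta+3(64n^2\delta+8m\delta+4\zeta)\le\Lambda\delta+12\zeta .$$
Substituting the value of $\delta$,
$$\operatorname{Var}\mathsf K^{m+1}F\le\frac{\Lambda\operatorname{Var}F+12\zeta}{\Lambda+1}.$$
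By iteration, $\operatorname{Var}\mathsf K^{\tau-1}F\le13\zeta$ whenever $\tau>(m+1)\lceil(\Lambda+1)\log(1/\zeta)\rceil$.

*Total variation.* Let $p_y$ be the law of $x_\tau$ given $y(z_0)=y$. For every fixed set $E$, the variance bound gives
$$\mathbb E|p_{y(z_0)}(E)-\nu_x(E)|\le\sqrt{13\zeta}.$$
The map $y\mapsto p_y$ is $1/(2\sigma)$-Lipschitz in TV. Cover the ball of radius $R$ by $(6RT^4/\sigma)^d$ balls of radius $\sigma T^{-4}/2$. For each center $y$, choose a set $E$ that attains $\mathrm{TV}(p_y,\nu_x)$. Summing over the centers,
$$\mathbb E\,\mathrm{TV}(p_{y(z_0)},\nu_x)\le\zeta+\tfrac12T^{-4}+(6RT^4/\sigma)^d\sqrt{13\zeta}.$$
This is at most $T^{-4}$ when $C_0$ is large enough. ∎

## C Base Algorithm Proofs

### C.1 Proof of Lemma 11

Restrict $\Pi$ to the support of $p$, and set $r=1$ elsewhere. Consider the following zero-sum game. The learner picks a decision $(\mu,r_0)$ with $r_0\ge1/2$ and $\sum_\pi p(\pi)r_0(\pi)=1$ for every outcome. The adversary picks $(c,\pi)$. The learner pays
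$$\theta\big(\ell_c(\mu)-\ell_c(\mu_\pi)\big)-\mathbb E\log r_0(\pi).$$

Against a finitely supported prior, take $\mu$ from Lemma 10 with $\alpha=2C_2\theta$. Let $\hat p$ be the posterior of $\pi$ given $(z,Y)$, and let $r_0=(1+\hat p/p)/2$. Since $r_0\ge\sqrt{\hat p/p}$,
$$\mathbb E\log r_0(\pi)\ge\tfrac12\mathbb E\,\mathrm{KL}(\hat p\,\|\,p)\ge\tfrac12\mathcal I .$$
The expected payment is therefore at most $2C_2^2\theta^2$.

The class $\mathcal C$ is compact under locally uniform convergence. Payments are bounded and equicontinuous in $c$, because $\log r_0$ is bounded and steady states are uniformly tight. So we may apply the minimax theorem with the adversary restricted to a fine finite net. It yields a finitely supported $P$ whose expected payment is at most $(2C_2^2+\frac12)\theta^2$ for all $(c,\pi)$.

Put $C_3=2C_2^2+1$ and $C=C_3+2$. The condition $\theta\in[1/T,1/C]$ ensures $\alpha\in[1/T,1/2]$. Define
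$$r=r_0\exp(-\theta Y+C_3\theta^2).$$
Since $\mathbb EY=\ell_c(P)$, the payment bound gives (a). The exponent has absolute value at most $\theta$, so $e^x\le1+x+x^2$ gives (b). Both hold with slack, so on each face of the simplex $P(p,\theta)$ can be chosen piecewise constant, and hence measurable.

For (c), apply (a) and (b) with $c=0$, for which all losses equal $1/2$. They give
$$\mathbb E\sum_\pi p(\pi)\big(r(\pi)-1-\log r(\pi)\big)\le C\theta^2 .$$
Under any other cost, the law of the observation is at most $3/2$ times its law under $c=0$. Finally, $(\sqrt r-1)^2\le r-1-\log r$. ∎

### C.2 Proof of Theorem 12

Write $\ell_s=\ell_{c_s}$ and $\theta_j=\eta/|\rho_j|$. Let $\mathbb E_s$ denote expectation given the past. The *excess* in round $s$ is
$$X_s=M-1=\sum_{j=1}^LX_{s,j},\qquad X_{s,j}=|(F_{j-1}-F_j)_+| .$$
Since $\sum_j\rho_j\ge W_s$, we have $a_jW_s\le\rho_j$ and $\sum_j|\rho_j-a_jW_s|=X_s$.

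**Step 1: drift.** By concavity, $\log(1+a_j(r-1))\ge a_j\log r$. So Lemma 11(a) gives
$$\mathbb E_s\log\frac{\widetilde W(\pi)}{W_s(\pi)}\ge-\sum_j\frac{|\rho_j|}Ma_j(\pi)\,\theta_j\,\ell_s(\mu_\pi)\ge-\eta\,\ell_s(\mu_\pi).$$
Let $P^{(j)}$ be the distribution played at level $j$, and let $\bar r_j$ be the mean of $r$ under it. By (a), $1-\bar r_j\le\theta_j$ on the support of $\rho_j$. Together with (b), this gives
$$\sum_\pi a_jW_s(\bar r_j-1)\le|\rho_j|\big(-\theta_j\ell_s(P^{(j)})+C\theta_j^2\big)+\theta_j|\rho_j-a_jW_s| .$$
Multiply by $|\rho_j|/M$ and sum over $j$ to get
$$\mathbb E_s|\widetilde W|\le1-\eta\,\ell_s(P_s)+C(L+1)\eta^2+\eta\min(X_s,1).$$
Using $\log x\le x-1$, we conclude that
$$\mathbb E_s\log\frac{W_{s+1}(\pi)}{W_s(\pi)}\ge\eta\big(\ell_s(P_s)-\ell_s(\mu_\pi)\big)-C(L+1)\eta^2-\eta\min(X_s,1). \tag{11}$$

**Step 2: fluctuations.** Put $v_s=\sqrt{W_s}$, a Euclidean unit vector. The right side of (11) is at least $-3\eta$. By Jensen's inequality, $\mathbb E_sv_{s+1}\ge(1-2\eta)v_s$ coordinatewise.

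The function $(\sqrt r-1)^2$ is convex, so Lemma 11(c) gives
$$\mathbb E_s\big\|\sqrt{\widetilde W}-v_s\big\|^2\le\sum_j|\rho_j|^2\cdot2C\theta_j^2=2C(L+1)\eta^2 .$$
Normalizing at most doubles the distance, so $\mathbb E_s\|v_{s+1}-v_s\|^2\le8C(L+1)\eta^2$. Iterating, for all $t$ and $n$,
$$v_{t+n}\ge(1-2n\eta)v_t+\Xi,\qquad\mathbb E\|\Xi\|^2\le8nC(L+1)\eta^2 .$$
Here $\Xi$ is a sum of the martingale differences $v_{s+1}-\mathbb E_sv_{s+1}$ with deterministic weights in $[0,1]$.

**Step 3: the excess is small.** Fix $j\ge1$. Put $\varepsilon=2^{-j-1}$, $t=s_{j-1}$ and $n=s_j-t\le2^{L-j}$. Then $2n\eta\le\varepsilon/4$, because $C\ge8$. Coordinatewise,
$$\begin{aligned}(F_{j-1}-F_j)_+&\le\big((1-\varepsilon)v_t^2-v_{t+n}^2\big)_+\le2v_t\big((1-\tfrac\varepsilon2)v_t-v_{t+n}\big)_+\\&\le2v_t\big(-\Xi-\tfrac\varepsilon4v_t\big)_+\le2\,\Xi^2/\varepsilon .\end{aligned}$$
Hence
$$\mathbb EX_{s,j}\le2^{L+2}\cdot8C(L+1)\eta^2\le16(L+1)\eta .$$

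**Step 4: conclusion.** Sum (11) over $s$, using $W_0(\pi)=1/N$ and $W_S(\pi)\le1$. The regret is at most
$$\frac{\log N}\eta+\big(C(L+1)+16(L+1)^2\big)\eta T .$$

For the movement, note that piece $j$ changes only at multiples of $2^{L-j}$, so at most $T2^{j-L}$ times. Its expected mass is at most $2^{-j}+16(L+1)\eta$. A change moves $\sum_j|\rho_j|P^{(j)}$ by at most the old mass plus the new mass, and normalizing by $M\ge1$ at most doubles this. The expected movement is therefore at most
$$4T\sum_{j=0}^L2^{j-L}\big(2^{-j}+16(L+1)\eta\big)\le4T(L+1)(2^{-L}+32\eta).$$
Since $2^{-L}<4C\eta$ and $L\le\log_2T$, both bounds are at most $\mathrm{poly}\cdot\sqrt{T\log N}$. ∎

## D Proof of Theorem 6(ii)

Constants in this section may depend on the system, but not on $T$ or $h$.

**The costs.** Let $c^0(z)=\frac12(\sqrt{1+\|z\|^2}-1)$. Apply Lemma 4 to $f=c^0$, with $V$ even. The function $c^0(z)+\mathbb EV(y(z)+w)$ is smooth, even, and strongly convex on bounded sets. So its gradient vanishes at $0$.

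By the implicit function theorem, the minimizer $\pi_0(x)$ of $\Delta(x,\cdot)$ is smooth and has norm at most $1/2$ near some cube $\mathcal X=[0,r]^d$ with $r\le1$. Hence there are $\kappa_1,\kappa_2>0$ such that
$$\kappa_1\|u-\pi_0(x)\|^2\le\Delta(x,u)\le\kappa_2\|u-\pi_0(x)\|^2\qquad\text{on }\mathcal X\times U .$$

Split $\mathcal X$ into cubes $x^j+[0,h]^d$. Fix two smooth functions:

- $\phi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to 1 on $[\frac14,\frac34]^d$;
- $\psi:\mathbb R\to\mathbb R$, compactly supported, with $\psi(t)=t$ on $[-1,1]$ and $|\psi(t)|\le\min(|t|,2)$.

With $e_1$ the first coordinate vector of $\mathbb R^k$, define
$$g_j(x,u)=\varepsilon h^2\,\phi\Big(\frac{x-x^j}h\Big)\,\psi\Big(\frac{e_1^\top(u-\pi_0(x))}h\Big).$$
These functions have disjoint supports. Their first and second derivatives are $O(\varepsilon)$, uniformly in $h$. Let the $\omega_j$ be independent uniform signs. Let the $\xi_t$ be independent with density $p(\xi)=\frac{15}{16}(1-\xi^2)^2$ on $[-1,1]$. For a small constant $\varepsilon$, the costs
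$$c_t=c^0+\sum_j\omega_jg_j+\xi_t$$
lie in $\mathcal C$, and they are smooth and strongly convex on bounded sets.

**The comparator.** Where $\phi((x-x^j)/h)=1$, play $\pi_0(x)-\omega_j\frac{\varepsilon h}{2\kappa_2}e_1$. Elsewhere, play a minimizer of $\Delta(x,\cdot)$. Then $\Delta+\sum_j\omega_jg_j$ is at most $-\varepsilon^2h^2/(4\kappa_2)$ on the first set and is zero elsewhere.

In every steady state, the state is a Gaussian plus an independent vector of bounded mean norm. So its density on $\mathcal X$ is bounded below by a constant. By (2), for some constant $\kappa_3>0$ the comparator's expected total cost is at most
$$Tf_\star-\kappa_3Th^2 .$$

**The learner.** Each observed cost depends on at most one sign, so the posterior on the signs remains a product. Let $\hat\omega_{j,t}$ be the posterior mean of $\omega_j$ before the cost of round $t$ is observed. It is a martingale started at 0, and it moves only when $x_t$ lies in cube $j$.

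In such a round, let $q$ be the posterior probability that $\omega_j=1$, and let $p_\pm$ be the two possible densities of the observed cost. They are translates of $p$ that differ by a shift of at most $4\varepsilon h^2$. The conditional variance of the move is
$$\int\frac{4q^2(1-q)^2(p_+-p_-)^2}{qp_++(1-q)p_-}\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le2\int(\sqrt{p_+}-\sqrt{p_-})^2\le80\,\varepsilon^2h^4 .$$
The last step uses $\int((\sqrt p)')^2=5/2$. Hence $\sum_j\mathbb E\,\hat\omega_{j,t}^2\le80\varepsilon^2Th^4$ for all $t\le T$.

If $x_t$ lies in cube $j$ and $s=\|u_t-\pi_0(x_t)\|$, then
$$\Delta(z_t)+\hat\omega_{j,t}\,g_j(z_t)\ge\kappa_1s^2-|\hat\omega_{j,t}|\,\varepsilon hs\ge-\frac{\varepsilon^2h^2\,\hat\omega_{j,t}^2}{4\kappa_1}.$$
For $t\ge2$, the noise $w_{t-1}$ is independent of $z_{t-1}$ and $\hat\omega_{j,t}$. Given these, $x_t$ lies in cube $j$ with probability at most $(h/\sigma)^d$. The terms involving $V$ in the definition of $\Delta$ telescope, so
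$$\mathbb E\sum_tc_t(z_t)\ge Tf_\star-O(1)-O\big(Th^2\cdot Th^{d+4}\big).$$

Choose $h$, with $r/h$ an integer, so that $Th^{d+4}$ lies between two sufficiently small positive constants. The regret, averaged over $\omega$ and $\xi$, is then at least
$$\tfrac12\kappa_3Th^2-O(1)=\Omega\big(T^{(d+2)/(d+4)}\big).$$
Some realization of the costs attains this average. ∎

## E Proof of Theorem 13

The upper bounds use only three properties of the noise: it has a density, steady states exist, and Lemma 2 holds. We verify Lemma 2 with $\sigma/9$ in place of $\sigma$. Part (i) holds because $\|x\|\le2/\gamma$.

Fix a unit vector $v$ and write $\mathsf s=\partial_v\log\varphi$. Since $t^4\le24e^t$ for $t\ge0$, we have $\mathbb E\,\mathsf s^2\le72/\sigma^2$.

For (ii), a shift of length $s$ moves $\sqrt\varphi$ by at most $9s/(2\sigma)$ in $L^2$. So the Hellinger affinity of each conditional law with its shift is at least $1-81s^2/(8\sigma^2)$. Over $n$ steps the affinity is at least $1-81ns^2/(8\sigma^2)$. The TV distance is therefore at most $9s\sqrt n/(2\sigma)$.

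For (iii), let $t_0=4\log^2(1/\zeta)/\sigma$ and $0\le s\le1/(2t_0)$. Then $\mathbb P(|\mathsf s|>t_0)\le3\zeta^2$, so Cauchy–Schwarz gives
$$\mathbb E\big[|\mathsf s|1_{|\mathsf s|>t_0}\big]\le15\zeta/\sigma .$$
Suppose that $\varphi(w+sv)<\varphi(w)/e$. Follow the segment from $w$ until $\log\varphi$ has first dropped by 1. Points with $|\mathsf s|\le t_0$ account for at most half of this drop. Hence
$$\int_0^s\big(\varphi\,|\mathsf s|1_{|\mathsf s|>t_0}\big)(w+tv)\,dt\ge\frac{\varphi(w)}{2e}.$$
Integrating over all such $w$ shows that they have probability at most $30es\zeta/\sigma\le\zeta$. For all other $w$ we have $\varphi(w)\le e\,\varphi(w+sv)$, which gives (iii).

Finally, under any policy the time averages of the laws of $x_2,x_3,\dots$ are mixtures of translates of $\varphi$ by vectors in a fixed ball. So a subsequence converges in TV, and its limit is invariant. Thus every policy has a steady state, and wherever the proofs use the steady state of a policy, any one may be chosen. ∎
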